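# Propose or Vote Can Miss the Median in Large Symmetric Electorates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Propose or Vote (PoV) procedure, each agent either submits a proposal or keeps the right to vote, and two randomly drawn proposals are put to a majority vote. The procedure has a pure equilibrium that selects the Condorcet winner. We show that with mixed strategies it need not select this alternative even approximately. Suppose that utilities are quadratic, that proposing costs $o(1/N)$, and that the $N$ publicly known peaks are drawn independently from a continuous symmetric density that is positive inside the policy interval. For every $\varepsilon>0$ there is $r>0$ such that, with probability tending to one, some equilibrium puts probability at most $\varepsilon$ on outcomes within distance $r$ of the median. In this equilibrium, all but two agents strictly prefer to propose. For sufficiently skewed electorates that satisfy a spacing condition, we also give an explicit equilibrium whose limiting outcome is the lower of two random peaks.

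## 1 Introduction

A committee that faces many alternatives can vote on only a few of them, so it needs a rule for deciding which ones reach the floor. Gersbach (2026) suggests letting the members sort themselves. Whoever makes a proposal gives up the right to vote, and two of the proposals are drawn for a single majority vote. With an odd number of agents, there is an equilibrium in which only the median agent proposes. That paper also states that this equilibrium is unique, by an argument that considers pure strategies.

In this paper, we ask how far such a guarantee can be extended. Proposers who try to undercut each other have a natural reason to randomize, so one would like to cover mixed strategies. One could settle for much less than uniqueness: the outcome might only be required to lie *near* the median, in *large* and *typical* electorates whose peaks are *symmetrically* distributed.

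We show that even this weak guarantee fails. For independent peaks from any continuous symmetric density that is positive inside the policy interval, almost every large electorate has a mixed equilibrium that stays away from the median. The probability of the Condorcet winner can be made arbitrarily small, and the welfare loss per agent does not vanish as the electorate grows. Neither a cost of proposing of order $o(1/N)$ nor the addition of an artificial voter removes these equilibria.

In our equilibria, the electorate shrinks to two agents with almost the same peak, whom we call *jurors*. Each juror proposes with a probability of order $1/N$. This slight risk keeps the other juror from proposing, since the outcome would be a random proposal if both did. The risk is too slight to make voting attractive to anyone else.

The paper proceeds as follows. Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 gives an explicit equilibrium for skewed electorates. Section 5 contains the main result. Section 6 treats the artificial voter and elections, and Section 7 concludes. The proofs are in the Appendix.

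## 2 Relation to Literature

The closest work is Gersbach (2026), from which we take the procedure. Its example of an undesirable equilibrium has four agents and rests on a tied vote, and its remedy is to make the number of agents odd. Our equilibria exist for either parity. We neither use nor assess its uniqueness claim for pure strategies. Gersbach and Valkanova (2026) obtain the Condorcet winner from successive votes with randomly selected proposers. In their model, a continuum of agents votes and nobody trades a vote for a proposal.

Jackson (1992) points out that an implementation result for pure strategies may overlook undesirable mixed equilibria. Endogenous participation is central to citizen-candidate models (Osborne and Slivinski, 1996; Besley and Coate, 1997) and to meetings with costly attendance (Osborne, Rosenthal, and Turner, 2000). In our equilibria, the price of proposing is mainly the loss of a vote.

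We borrow three ideas. Randomized participation can set the probability of being pivotal at the level that sustains an equilibrium, as in Palfrey and Rosenthal (1983). Undercutting eliminates atoms and produces long tails, as in the price dispersion models of Varian (1980) and Burdett and Judd (1983). For existence in a discontinuous game, we use Simon and Zame (1990).

## 3 The Model

There are $N$ agents with publicly known peaks $\theta_1<\dots<\theta_N$ in the policy space $[-1,1]$. Agent $i$ obtains utility $-(x-\theta_i)^2$ from policy $x$. We write $\theta_m$ for the median peak, which is the Condorcet winner. If $N$ is even, either middle peak may be used. PoV has two stages.

1. Simultaneously, each agent either submits a policy or becomes a voter.
2. Two proposals are drawn uniformly without replacement, and the voters decide by majority. A voter supports the closer proposal and abstains if indifferent. A fair coin resolves ties, including the case without voters.

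The default rules for fewer than two proposals play no role here. In our equilibria, at least $N-3$ agents propose after any unilateral deviation.

The original model requires an agent who is indifferent between the two roles to vote, and it suggests a small cost of proposing for the same purpose. Read literally, the first rule forbids randomizing between roles. We therefore use the cost. Proposing costs $\kappa_N\ge0$, where
$$N\kappa_N\to0 .$$
An *equilibrium* is a Nash equilibrium in mixed strategies of the first stage, given the voting behavior above. In the equilibria we construct, only the two jurors are indifferent between the roles.

## 4 The Simple Result

We begin with a case in which every proposer submits his own peak.

**Theorem 1.** *Let $\Phi$ be an atomless distribution on $[-1,1]$ whose support contains $-1$. Let $Z,Z'$ be the distances from $-1$ of two independent draws from $\Phi$, and suppose that*
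$$\mathbb E Z^2>3\,\mathbb E\min\{Z,Z'\}^2 .$$
*Consider profiles whose empirical distributions converge to $\Phi$ and which satisfy $\theta_3-\theta_2\ge2(\theta_2-\theta_1)$. For all large $N$, there is an equilibrium in which*

1. *agents $3,\dots,N$ propose their peaks and strictly prefer this to voting;*
2. *agents $1$ and $2$ each vote with probability $1-O(1/N)$.*

*The outcome converges in distribution to the lower of two independent draws from $\Phi$.*

The proof is in the Appendix. The two most extreme agents act as jurors and choose the lower proposal. Agent $N$ loses every vote that they decide, yet he strictly prefers to propose. Whenever his proposal is drawn, the other one passes without a serious rival, and he prefers a random proposal to the lower of two. Thus, a proposal can be valuable even if it never wins a vote.

**Example.** Let the density be proportional to $(1-\theta)^4$. The ratio of the two expectations in Theorem 1 is $22/7>3$. For independent peaks, the first two spacings are asymptotically independent and identically exponential, so the spacing condition holds with probability tending to $1/3$. In the resulting equilibrium, the outcome lies below the median with limiting probability $3/4$ and below the first quartile with limiting probability $7/16$.

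## 5 Symmetric Electorates

Theorem 1 needs substantial skewness and a favorable spacing. Our main result concerns symmetric electorates, where the median is also asymptotically the utilitarian optimum, and it covers almost all large profiles.

**Theorem 2.** *Let $\varphi$ be a continuous density on $[-1,1]$ that is symmetric about $0$ and positive on $(-1,1)$. For every $\varepsilon>0$, there is $r>0$ with the following property. If the peaks are drawn independently from $\varphi$ and then made public, then with probability tending to one as $N\to\infty$, PoV has an equilibrium in which*

1. *$N-2$ agents propose with certainty and strictly prefer this to voting;*
2. *each of the other two agents votes with probability at least $1-1/N$;*
3. *the outcome $x$ satisfies $\Pr(|x-\theta_m|\le r)\le\varepsilon$.*

The radius $r$ does not depend on $N$. Since the sample mean and the sample median both tend to zero, average utility in this equilibrium is lower than at the Condorcet winner by at least $(1-\varepsilon)r^2-o(1)$.

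The intuition is as follows. A large random electorate contains pairs of agents whose peaks are much closer than $1/N$. We take such a pair slightly to the left of the median as jurors. The other agents approach the jurors from both sides in order to win, so most proposals lie in a small core.

There are slightly more proposers on the right, however. The key step, Lemma A.3, shows that this surplus cannot be absorbed in the core and persists out to the edge of the policy space. The proposals therefore have a long tail. A juror gains little by proposing, because the better of two proposals is usually close to her peak. She loses much if a random proposal is implemented. Hence a very small risk that the other juror proposes is enough to make her indifferent. All other agents then value their proposal more than their vote.

## 6 The AI Voter and Elections

For even $N$, Gersbach (2026) adds an artificial agent. A coin flip places its peak at one end of the policy space, and it then acts like any other agent. Once this peak is public, the enlarged profiles still satisfy the hypotheses of Proposition A.1 below. Theorem 2 therefore also holds with the AI voter.

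In the election version of PoV, proposals must be peaks of agents. The equilibrium of Theorem 1 uses only such proposals, so it remains an equilibrium. We do not claim Theorem 2 for elections, since its proof uses arbitrarily small changes of a proposal.

## 7 Discussion and Outlook

We have shown that the Condorcet guarantee of PoV cannot be extended to all mixed equilibria, even as an approximate statement about large symmetric electorates. The equilibrium in which the median proposes alone continues to exist for odd $N$. Any guarantee for the procedure must therefore rest on a restriction to pure strategies or on some other selection among equilibria.

Several questions remain open. Our proof does not determine the largest possible $r$, and it does not cover every asymmetric density. It also uses two unusually close peaks, so it does not apply to evenly spaced electorates. Finally, a cost of proposing that is large relative to $1/N$ may lead to different conclusions.

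## A Appendix

### A.1 The Choice between Proposing and Voting

Two neighboring agents serve as jurors. We translate the policy space so that their peaks are $-h$ and $h$. The other $n=N-2$ agents are called *regular*. Up to a constant, the utility of an agent with peak $\theta$ is $u_\theta(x)=2\theta x-x^2$, and
$$u_\theta(x)-u_\theta(x')=2(x-x')\Big(\theta-\frac{x+x'}2\Big).\tag{1}$$

Given an atomless law $F$, let $X,X'$ be independent draws from it, and let $Y$ be the one closer to $0$. Define
$$\Psi_\theta(y)=\mathbb E[u_\theta(Y)\mid X=y],\qquad \omega=\frac{\mathbb EY^2}{\mathbb EX^2-\mathbb EY^2},$$
$$\Delta(\theta)=\mathbb E\max\{u_\theta(X),u_\theta(X')\}-\mathbb Eu_\theta(Y).$$

**Lemma A.1.** *Let $N\to\infty$ and $h\to0$, and let the regular agents submit independent proposals $x_j$. Suppose that*

*(a) the average law of these proposals converges weakly to an atomless law $F$;*

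*(b) each juror's peak defeats every regular proposal when the other juror votes alone;*

*(c) the average $V_N$ of $\mathbb E[|x_j-x_k|\,;\,|x_j+x_k|\le2h]$ over regular pairs is $o(1/N)$.*

*Then a juror's best proposal is her peak. For large $N$, she is indifferent between proposing it and voting if the other juror proposes her own peak with a certain probability $q=(2\omega+o(1))/n$. If both jurors use these probabilities, a regular agent with peak $\theta$ who proposes $y$ instead of voting gains*
$$\frac2n\Big(\Psi_\theta(y)-\mathbb Eu_\theta(Y)-\omega\Delta(\theta)+o(1)\Big),\tag{2}$$
*uniformly in $\theta$ and $y$.*

*Proof.* By (b), a juror's peak wins whenever it is drawn and the other juror votes. If nobody votes, the outcome is a uniformly random proposal. Her peak is the best proposal in both cases.

Let $g_0$ and $g_1$ be her gains from proposing, before the cost, when the other juror votes and proposes, respectively. In the first case, her peak is drawn with probability $2/(n+1)$. Her absence affects only pairs with midpoint in $[-h,h]$, which by (1) changes her utility by $O(V_N)$. Hence $ng_0\to2\mathbb EY^2$. In the second case, she replaces her own choice between two proposals by a coin flip, so $g_1\to\mathbb EY^2-\mathbb EX^2<0$. She is indifferent when
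$$q=\frac{g_0-\kappa_N}{g_0-g_1}=\frac{2\omega+o(1)}n.\tag{3}$$

Now consider a regular agent. If both jurors vote, his proposal is drawn with probability $2/n$. It then gives him $\Psi_\theta(y)+o(1)$, while the other pairs give him $\mathbb Eu_\theta(Y)+o(1)$ on average. If he voted, the median voter would be a juror, so his vote is worth only $O(V_N)$.

Exactly one juror votes with probability $(4\omega+o(1))/n$. In that event, his vote would turn every disagreement with her into a coin flip. Voting is then better than proposing by $\Delta(\theta)/2+o(1)$. The event that neither juror votes has probability $O(n^{-2})$, and the cost is $o(1/n)$. Adding these terms gives (2). The errors are uniform because $F$ is atomless and all variables range over a bounded set. ∎

### A.2 Proof of Theorem 1

Let agents $1$ and $2$ be the jurors, and let the regular agents propose their peaks, all of which are at least $5h$. Lemma A.1 applies with $F$ the law of $Z$, with $V_N=0$, and with $Y=\min\{Z,Z'\}$. The moment assumption says that $\omega<1/2$. Let the jurors use the probabilities (3).

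We first check that a regular agent with peak $\theta$ has no better proposal. If nobody votes, his peak is optimal. Otherwise, his peak defeats every higher proposal. Against a lower proposal, any point he prefers to it loses, with one exception: a point $y\in[-h,3h]$ may defeat the peak of agent $1$ when agent $2$ votes alone.

Such a deviation gains at most $u_\theta(3h)-u_\theta(-h)=8h(\theta-h)$, in an event of probability $O(N^{-3})$. When both jurors vote, $y$ defeats every regular proposal. With probability of order $1/N$, the deviation therefore loses at least $u_\theta(5h)-u_\theta(3h)\ge h(\theta-h)$. It is unprofitable for large $N$.

It remains to compare proposing with voting. Put $M=\max\{Z,Z'\}$ and
$$b(\theta)=\Psi_\theta(\theta)-\mathbb Eu_\theta(Y)=\mathbb E(Y-\theta)^2-\mathbb E(\theta-Z)_+^2 .$$
We have
$$2\mathbb E(\theta-Z)_+^2=\mathbb E(\theta-Y)_+^2+\mathbb E(\theta-M)_+^2,\qquad \Delta(\theta)\le\mathbb E(Y-\theta)^2-\mathbb E(\theta-M)_+^2 .$$
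Thus $2b(\theta)\ge\Delta(\theta)+\mathbb E(Y-\theta)_+^2$, and
$$b(\theta)-\omega\Delta(\theta)\ge\big(\tfrac12-\omega\big)\Delta(\theta)+\tfrac12\mathbb E(Y-\theta)_+^2 .$$
The second term is positive below the top of the support of $Z$, and the first is positive from there on. By continuity, the sum is bounded away from zero on $[0,2]$. By (2), every regular agent strictly prefers to propose. Both jurors vote with probability tending to one, which gives the limiting outcome. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Reduction to Deterministic Profiles

Let $\Phi$ be the distribution function of $\varphi$.

**Proposition A.1.** *There is $\xi\in(0,1/2)$, depending only on $\Phi$, with the following property. Consider profiles with $N\to\infty$ such that*

*(P1) their empirical distributions converge to $\Phi$;*

*(P2) two agents have peaks $a_N\pm h_N$, where $a_N\to-\xi$ and $Nh_N\to0$, and all other peaks are at distance at least $d_N$ from $a_N$, where $d_N/h_N\to\infty$.*

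*Along a subsequence, there are equilibria that satisfy parts 1 and 2 of Theorem 2 and whose outcomes converge in distribution to an atomless law.*

*Proof of Theorem 2, given Proposition A.1.* Let $E_N$ be the event that the following three statements hold.

- The empirical distribution function is uniformly within $N^{-1/4}$ of $\Phi$.
- Two peaks within $N^{-1/20}$ of $-\xi$ differ by at most $N^{-7/4}$.
- No interval of length $N^{-5/3}$ contains three peaks.

Each has probability tending to one. The first follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The second is the birthday bound, with order $N^{19/20}$ peaks in order $N^{17/10}$ bins. The third fails with probability $O(N^3N^{-10/3})$. Any sequence of profiles from the events $E_N$ satisfies (P1) and (P2).

Suppose that the theorem fails for some $\varepsilon$. Then there are $N_k\to\infty$ and profiles in $E_{N_k}$ that have no equilibrium of the required kind with $r=1/k$. Apply Proposition A.1 to these profiles. The limiting outcome is atomless and $\theta_m\to0$, so $\Pr(|x-\theta_m|\le1/k)\to0$ along the subsequence. This is a contradiction. ∎

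The rest of the Appendix proves Proposition A.1. We fix $\xi$ in Lemma A.4.

#### A.3.2 An Auxiliary Game

The two agents in (P2) are the jurors, and we move $a_N$ to the origin. A regular agent is a *right* or a *left* agent according to the sign of his peak. His *type* is $s=|\theta|$. The *position* of a proposal is its absolute value. Arguments given for one side also apply to the other.

In the limit, the masses of right and left types above $s$ are
$$T_R(s)=1-\Phi(s-\xi),\qquad T_L(s)=1-\Phi(s+\xi).$$
Right types fill $[0,1+\xi]$, and left types fill $[0,\ell]$, where $\ell=1-\xi$. Put
$$e=T_R-T_L,\qquad \delta=\max_{s\ge0}e(s),\qquad \beta=\min_{0\le s\le\ell}e(s).$$
Then $0<\beta\le\delta$, and $\delta\to0$ as $\xi\to0$. Choose $\lambda\in(\ell,1+\xi)$ such that $\gamma:=T_R(\lambda)<\beta$. Right agents of type at least $\lambda$ are *anchored*, and the other regular agents are *free*.

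The auxiliary game is as follows.

- Anchored agents propose their peaks.
- A free agent of type $s$ chooses a position in $[10h,s]$ on his own side. His payoff is the contribution to his expected utility of the pairs that contain his proposal.
- For each juror, an additional player chooses the probability $q\in[0,N^{-1/2}]$ with which she proposes her peak. This player's payoff is $q(g_0-\kappa_N)-q^2(g_0-g_1)/2$. Here $g_0,g_1$ are the *other* juror's gains from the proof of Lemma A.1, computed at the realized regular proposals.

Payoffs are discontinuous only at *exact ties*, where a left and a right proposal have midpoint $\pm h$. For now, let the indifferent juror vote either way with any probability. This defines a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values on compact metric action spaces.

By the theorem of Simon and Zame (1990), some Borel selection from such a correspondence has a mixed Nash equilibrium. The voting probabilities can be included as payoffs of dummy players, so they too are selected measurably. Fix such an equilibrium for each large $N$. We show below that exact ties have probability zero.

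A juror's peak defeats every position of at least $10h$ when the other juror votes. Hence, up to a positive factor and an additive constant, the payoff of a right agent $i$ from position $y$ is
$$W_i(y)=\frac1{n-1}\sum_{j\ne i}\mathbb E\,u_{\theta_i}(\text{winner of }y\text{ and }x_j)+\zeta_N u_{\theta_i}(y).\tag{4}$$
The sum runs over regular agents, and $0\le\zeta_N\to0$ accounts for the event that nobody votes. The winner is chosen by both jurors with probability tending to one, and by a single juror otherwise.

Between two proposals on the same side, the smaller position wins. For large $N$, a right position $y$ defeats a left position $z$ with a probability $p$ that is nonincreasing in $y-z$ and satisfies
$$p=1\ \text{ if } y-z<-2h,\qquad p\in[\tfrac13,\tfrac23]\ \text{ if } |y-z|<2h,\qquad p=0\ \text{ if } y-z>2h.\tag{5}$$

Suppose that a free right agent of type $s$ lowers an optimal position $y$ to $y'=y-\eta\ge10h$. Keeping the winners fixed, this costs him at most $2s\eta(1+\zeta_N)\le3s\eta$. It also raises his probability of defeating a left position $z_j$ from $p_j$ to some $p_j'$. By (1), each additional victory is worth at least $s(y'+z_j)$. Optimality gives the *undercutting inequality*
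$$\frac1{n-1}\sum_{j\text{ left}}\mathbb E\big[(p'_j-p_j)(y'+z_j)\big]\le3\eta.\tag{6}$$

#### A.3.3 Lemmata on the Limit

For each side, add up the laws of the pairs (type, position) of its agents, with weight $1/n$ each. Pass to a subsequence along which both measures converge weakly. We call the points $(s,y)$ in the supports of the limits *right points* and *left points*. They satisfy $y\le s$. Right points with $y=s\ge\lambda$ are called anchored. All other points have $s\le\lambda$.

Let $R$ and $L$ be the limiting measures of right and left positions, and put
$$G(t)=R[t,\infty)+L[t,\infty),\qquad D(t)=R[t,\infty)-L[t,\infty).$$
Anchoring ensures that $G\ge\gamma$ on $[0,\lambda]$. For $s>0$, define
$$P^R_s(y)=\int_0^y\Big(1-\frac ts\Big)G(t)\,dt-2\int_{[0,y)}z\,dL(z),\tag{7}$$
and define $P^L_s$ with $R$ in place of $L$. Integration by parts shows that $2sP^R_s(y)$ is the limiting payoff of a right agent of type $s$ at position $y$, if he wins against left proposals at the same position.

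**Lemma A.2.**

*(i) At every non-anchored point $(s,y)$ with $s>0$, the position $y$ maximizes the function $P_s$ of that side on $[0,s]$.*

*(ii) The measures $R$ and $L$ are atomless.*

*(iii) On each side, positions are nondecreasing in the type. At right points $R[y,\infty)=T_R(s)$, and at left points $L[y,\infty)=T_L(s)$.*

*Proof.* (i) The point is a limit of types and optimal positions of free agents. The upper limit of their payoffs is at most $2sP^R_s(y)$, since this expression resolves ties in their favor. Their payoffs from any $y'\in(0,s)$ that is not an atom of $L$ converge to $2sP^R_s(y')$. The claim follows because $P_s^R$ is left-continuous and tends to $P_s^R(0)=0$ at zero.

(ii) For small $t>0$, we have $P^R_s(t)\ge t\big(\gamma(1-t/s)-2L(0,t)\big)>0$. Thus no positive type chooses $0$, and there is no atom at $0$.

Suppose that both $R$ and $L$ have mass at least $\alpha>0$ at some $y>0$. Then $y\le\ell$. Fix a small $\eta>0$. For large $N$, each side has weight at least $\alpha/2$ in $(y-\eta,y+\eta)$, and this weight comes from free agents. Match a left and a right proposal from this window at random. One side, say the right, loses with probability at least $1/2$.

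Some right agent therefore has an optimal position in the window at which he loses to left weight at least $\alpha/4$ in the window. By moving to $y-2\eta$, he would defeat all of it. Inequality (6) gives $\alpha(y-2\eta)/4\le9\eta$, which is false for small $\eta$.

Now suppose that $R\{y\}>0$, so that $L\{y\}=0$. Every $P^L_s$ drops by $2yR\{y\}$ immediately after $y$, while its first term has slope at most one. By (i), $L$ has no mass in some interval $[y,y+\eta)$. Types are atomless, so there is a right point $(s,y)$ with $s>y$, and it is not anchored. But $P_s^R$ is strictly increasing just to the right of $y$, contrary to (i). The same argument excludes atoms of $L$.

(iii) For $0<s<s'$ and $y'<y$, equation (7) gives
$$P_{s'}(y)-P_{s'}(y')=P_s(y)-P_s(y')+\Big(\frac1s-\frac1{s'}\Big)\int_{y'}^ytG(t)\,dt.\tag{8}$$
The last term is positive if $y\le\lambda$. Together with (i), this orders the non-anchored points. Anchored points lie above all points of lower type. The two identities follow from this ordering and (ii). ∎

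The next lemma shows that the surplus of right proposals obeys the same bounds as the surplus of right peaks.

**Lemma A.3.** *We have $0\le D\le\delta$ everywhere and $D\ge\beta$ on $[0,\ell]$. Moreover, anchored points also maximize $P^R_s$, and for large $N$ an anchored agent's peak maximizes $W_i$ on $[10h,\theta_i]$.*

*Proof.* The function $D$ is continuous, and $D(0)=e(0)\in[\beta,\delta]$. For $y'<y$,
$$\int_{y'}^yz\,d(L-R)(z)=y'\big(D(y)-D(y')\big)+\int_{y'}^y\big(D(y)-D(z)\big)\,dz.\tag{9}$$

*Upper bound.* Suppose that $\max D>\delta$, and let $y>0$ be the largest maximizer. Then $y$ lies in the support of $R$, since otherwise $D$ would be nondecreasing just to its right. Let $(s,y)$ be a right point. It is not anchored, because $T_R(s)\ge D(y)>\gamma$. Furthermore,
$$L[y,\infty)=T_R(s)-D(y)<T_L(s).$$
Hence there is a left point $(s',y')$ with $s'>s$ and $y'<y$. Both positions are available to both types, so Lemma A.2(i) yields
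$$2\int_{y'}^yz\,dL\le\int_{y'}^y\Big(1-\frac ts\Big)G\,dt<\int_{y'}^y\Big(1-\frac t{s'}\Big)G\,dt\le2\int_{y'}^yz\,dR.\tag{10}$$
The left side of (9) is thus negative. Its right side is nonnegative because $y$ maximizes $D$, a contradiction.

*Lower bound.* Suppose that $\min_{[0,\ell]}D<\beta$. We first find a minimizer in the support of $L$. Let $\tau\le\ell$ be the top of that support. If the largest minimizer is below $\tau$, it lies in the support, since otherwise $D$ would be nonincreasing just to its right.

If it is not below $\tau$, then $\ell$ is a minimizer, because $D$ is nonincreasing on $[\tau,\ell]$. By (7) and Lemma A.2(i), every right point with $y\ge\tau$ has $y=s$. If some such point had $y<\ell$, all higher right types would propose their peaks by Lemma A.2(iii). This would give $D(\ell)=T_R(\ell)\ge\beta$, which is impossible. Hence $R[\tau,\ell)=0$, and $\tau$ is a minimizer.

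We can therefore choose a left point $(s,y)$ such that $y>0$ is a minimizer. Then
$$R[y,\infty)=T_L(s)+D(y)<T_R(s).$$
So there is a right point $(s',y')$ with $s'>s$ and $y'<y$, and it is not anchored. Now (10) holds with $R$ and $L$ exchanged. The left side of (9) is positive and its right side is nonpositive, a contradiction. Beyond $\ell$, we have $D(t)=R[t,\infty)\ge0$.

*Anchored agents.* We have shown that $R[\ell,\infty)\ge\beta>\gamma$. Hence there is a non-anchored right point $(s_1,s_1)$ with $\ell<s_1<\lambda$. Put $\ell'=(\ell+s_1)/2$. For $s\ge\lambda$, the function $P^R_s$ is nondecreasing on $[\ell,s]$. For $y\le\ell'$, equation (8) gives
$$P_s^R(s)-P_s^R(y)\ge\Big(\frac1{s_1}-\frac1\lambda\Big)\int_{\ell'}^{s_1}tG(t)\,dt>0 .$$
Since $R$ and $L$ are atomless, the payoffs (4) converge uniformly to their limits. For large $N$, an anchored agent thus prefers his peak to every position up to $\ell'$. On $[\ell',\theta_i]$, he loses to every left proposal, so $W_i$ is nondecreasing there. ∎

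Let $F$ be the limiting law of the signed proposals, with $X,Y,\Psi,\Delta,\omega$ as in Section A.1. For $\theta=s>0$ and $y\ge0$, we have $\Psi_\theta(y)=2sP_s^R(y)$.

**Lemma A.4.** *If $\xi$ is small enough, depending only on $\Phi$, then $\omega<1/2$, and there is $b_0>0$ such that for every $\theta$,*
$$\max_{y\text{ between }0\text{ and }\theta}\Psi_\theta(y)-\mathbb Eu_\theta(Y)-\omega\Delta(\theta)\ge b_0 .$$

*Proof.* Choose $s_0\in(0,1/2)$ such that every interval of length $2s_0$ has $\Phi$-mass at most $1/20$. Take $\xi$ so small that $\delta<s_0/20$. On each side, the types above $s_0$ then have mass at least $(1-\delta)/2-1/20\ge2/5$.

Choose $c>0$ with $G(c)=3/4$. Let $v_R(s)$ and $v_L(s)$ be the maxima of $P^R_s$ and $P^L_s$ on $[0,s]$. Put
$$S(y)=\int_0^yz\,d(R-L)=\int_0^y\big(D(t)-D(y)\big)\,dt.$$
Lemma A.3 gives $|S(y)|\le\delta y$. We can rewrite (7) as
$$P_s(y)=yG(y)\pm S(y)-\frac1s\int_0^ytG(t)\,dt,\tag{11}$$
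with the plus sign on the right side and the minus sign on the left. Evaluating at $y=\min\{s,c\}$ gives, on both sides,
$$v(s)\ge\big(\tfrac34-\delta-\tfrac12\big)\min\{s,c\}\ge\tfrac15\min\{s,c\}.\tag{12}$$

*Step 1: The tail is long.* Let $y$ be the largest number with $G(y)=\delta$. It is the position of some point $(s,y)$, and $s\ge s_0$ by Lemma A.2(iii). By (11) and (12),
$$\tfrac15\min\{s_0,c\}\le v(s)\le2\delta y\le4\delta .$$
Hence $c<s_0$ and $y\ge c/(10\delta)$. Since $\mathbb EX^2\ge\delta y^2$, we obtain
$$Q:=\frac{\mathbb EX^2}{c^2}\ge\frac1{100\,\delta}.\tag{13}$$

*Step 2: The tail is thin.* The masses $R[0,c]$ and $L[0,c]$ add up to $1/4$ and differ by at most $\delta$. Each is therefore at least $1/10$. By Lemma A.2(iii), type $s_0$ has a position below $c$ on both sides. As $P_s(y)\le y$, it follows that $v_R(s_0),v_L(s_0)\le c$.

Adding the two versions of (11) gives, for $t\le s_0/2$,
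$$2tG(t)-\frac2{s_0}\int_0^tzG(z)\,dz\le2c .$$
Evaluate this where $tG(t)$ attains its maximum $\rho$ on $[0,s_0/2]$. We get $2\rho-\rho\le2c$. Since $G$ is nonincreasing and vanishes beyond $2$,
$$G(t)\le Kc/t\quad\text{for all }t>0,\qquad K:=8/s_0 .$$

Now use $\mathbb E|X|=\int G$, $\mathbb EX^2=\int2tG$, and $\mathbb EY^2=\int2tG^2$. By (13), we may assume $Q>1$. Splitting the integrals at $c$ and $cQ$ gives
$$\mathbb E|X|\le c\,(2+K\log Q),\qquad \mathbb EY^2\le c^2\,(1+K+2K^2\log Q).$$
Thus $\omega=O(\log Q/Q)$ and $\omega\,\mathbb E|X|/c=O(\log^2Q/Q)$ as $Q\to\infty$, with constants that depend only on $s_0$. By (13), we can fix $\xi$ so small that
$$\omega<\tfrac12,\qquad\omega\,\mathbb E|X|\le c/25 .$$

An agent with peak $\theta$ disagrees with the choice $Y$ only if the midpoint of $X$ and $X'$ lies between $0$ and $\theta$. By (1), $\Delta(\theta)\le2|\theta|\,\mathbb E|X-X'|\le4|\theta|\,\mathbb E|X|$. Hence
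$$\omega\Delta(\theta)\le\tfrac4{25}|\theta|c.\tag{14}$$

*Step 3: Proposing is valuable.* Let $\theta\ge0$, and write $\Psi^*=\max_{[0,\theta]}\Psi_\theta\ge0$. We have
$$\mathbb Eu_\theta(Y)=\int\Psi_\theta(y)\,dR(y)+\int\Psi_\theta(-y)\,dL(y).$$
The first integral is at most $\Psi^*$, since $\Psi_\theta$ is nonincreasing beyond $\theta$. At a left point $(s',y)$ with $s'>0$, equation (11) gives
$$\mathbb E[Y\mid X=-y]=-yG(y)+S(y)\le-v_L(s')\le0.$$
By (12), $v_L(s')\ge c/5$ for left types of total mass at least $2/5$. The second integral is therefore at most
$$-\tfrac4{25}\theta c-\mathbb E[Y^2;X<0].$$
Together with (14) and the corresponding argument for $\theta<0$, this proves the lemma with
$$b_0=\min\big\{\mathbb E[Y^2;X<0],\ \mathbb E[Y^2;X>0]\big\}>0. \qquad ∎$$

#### A.3.4 Proof of Proposition A.1

We show that for large $N$ in the subsequence, the auxiliary equilibrium is an equilibrium of PoV. Consider a right agent $i$ of type $s$, and write $u$ for his utility.

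*The lower constraint is slack.* Choose $c_0>0$ with $G(2c_0)>9/10$, and put $t_0=\min\{s,c_0\}$. By (P2), $t_0/h\to\infty$ uniformly over agents. At position $t_0$, the agent defeats opponents of weight at least $7/8$ and obtains $u(t_0)\ge st_0$. Against the rest, the winner has position at most $t_0+2h$ and gives him at least $-4st_0$. Hence
$$W_i(t_0)\ge\tfrac38st_0.\tag{15}$$
A position in $[10h,20h]$ gives at most $50sh$. All equilibrium positions therefore exceed $20h$.

*Exact ties do not occur.* By (5), the winning probability jumps by at least $1/3$ at an exact tie. Suppose that two agents were in an exact tie with positive probability. Both would be free, and at least one of them would, with positive probability, receive less than the most favorable resolution. This contradicts (6) as $\eta\to0$.

The selection at exact ties is thus irrelevant in equilibrium. Under the abstention rule, deviating to an exact tie above $10h$ gives no more than the limit of the payoffs from slightly smaller positions. The position $10h$ itself is excluded by (15). Hence the strategies remain optimal within $[10h,s]$ under the actual rules. For anchored agents, this follows from Lemma A.3.

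*No other proposal is better.* There are three cases.

1. *Proposals $y>s$.* The peak wins at least as often against left proposals, and it gives a weakly better outcome against right proposals. It is also better if nobody votes.

2. *Proposals with $|y|<10h$.* Whenever such a proposal is drawn and a juror votes, the outcome is $y$ or a juror's peak. In the normalization of (4), including the pairs with a juror's proposal, the payoff is at most $50sh$. This is less than (15).

3. *Proposals $-t$ with $t\ge10h$.* We compare $-t$ with $t$. Both lose to a juror's peak, and $t$ is better if nobody votes. Let a regular opponent have position $z$, on either side. If $z\le t$ or $z>t+2h$, then (1) and (5) show that $t$ gives a weakly better outcome. If $t<z\le t+2h$, switching to $t$ gains $u(t)-u(-t)=4st$ with probability at least $1/3$. Otherwise it loses at most $2h(2s+2t+2h)<st$, since $s,t\ge10h$. Thus $t$ is at least as good as $-t$. If $t>s$, case 1 applies to it.

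*All agents choose their roles optimally.* Apply (6) with $\eta=5h$. Against every left position with $|y-z|<2h$, the winning probability rises from at most $2/3$ to $1$. Exact ties have probability zero, and only pairs from opposite sides can have their midpoint in $[-h,h]$. Averaging over the right agents gives $V_N=O(h)=o(1/N)$.

All hypotheses of Lemma A.1 now hold. The expected payoff of each additional player is strictly concave in $q$, and its maximizer is (3), which lies in $(0,N^{-1/2})$. So these players do not randomize, and both jurors are indifferent between voting and proposing their peaks. Since $2\omega<1$, each juror proposes with probability at most $1/N$.

A regular agent's positions maximize $W_i$, which is uniformly within $o(1)$ of $\Psi_{\theta_i}$. By (2) and Lemma A.4, he prefers proposing to voting by at least $(2b_0-o(1))/n>0$.

We have therefore found an equilibrium that satisfies parts 1 and 2 of Theorem 2. In the original coordinates, its outcome converges in distribution to $Y-\xi$, which is atomless by Lemma A.2(ii). ∎
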